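# Lower Bounds for Group Adversarial Training, and a Rate-Optimal Perturbation Set for Gaussian Multi-task Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction error of adversarial training in linear regression with $n$ samples and Gaussian noise of variance $\sigma^2$. The parameter is supported on $g$ of $L$ groups of size $m$ and has norm at most $R$, where $R\ge\sigma$. Put $\rho=g(m+\log L)/n$. Under a group restricted eigenvalue condition, Xie and Huo proved a bound of order $R^2\rho$. For small $\rho$ we sharpen it to $\sigma^2\rho+R^2\rho^2$. We also construct designs satisfying the condition, with $m\ge\log L$, on which every symmetric perturbation set chosen without the responses has worst-case error at least of order $\min\{\sigma^2,R^2\rho^2\}$.

We then consider $m$ tasks with $k<L$ samples each and standardized Gaussian covariates. If $g\log(mL)\ll k\ll gm$, group adversarial training is inconsistent at a strong, exactly group-sparse signal, for any fixed weights and all radii, while $\ell_\infty$-adversarial training is consistent. The intersection of the two perturbation sets attains the rate $\sigma^2\rho$ at every signal strength once $k\gtrsim g\log(mL)$. For large dimensions with $L\ge\max\{m,g^2\}$, no symmetric set chosen without the responses improves the order of this sample size.

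## 1 Introduction

Adversarial training fits a model to the least favorable perturbation of each input. In linear regression with perturbation set $U\subset\mathbb R^p$, the estimator is
$$
\widehat\beta\in\arg\min_\beta F(\beta),\qquad F(\beta)=\frac1n\sum_{i=1}^n\max_{\Delta\in U}\big((X_i+\Delta)^\top\beta-Y_i\big)^2. \tag{1}
$$
Xie and Huo (2024) analyze two choices of $U$. Classic adversarial training uses an $\ell_\infty$-ball. Group adversarial training uses a product of Euclidean balls, one for each group of variables.

Suppose the true parameter $\beta^*$ is supported on $g$ of $L$ groups of size $m$, and let $\rho=g(m+\log L)/n$. Under the group restricted eigenvalue condition with constant $\kappa$, their Corollary 3.5 gives, with high probability,
$$
\frac1n\|X(\widehat\beta-\beta^*)\|_2^2\lesssim\rho\max\{\sigma^2/\kappa^2,\ \|\beta^*\|_2^2\} \tag{2}
$$
for group adversarial training. By comparing (2) with their bound for the classic procedure, they conclude that group perturbations are preferable when the support fills a few large groups.

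The corresponding bound for the group LASSO does not involve $\|\beta^*\|_2$. We ask whether a better analysis or a better perturbation set can remove this term, and whether the comparison of the two bounds carries over to the two estimators.

Section 2 answers the first question. For $\rho$ small relative to $\kappa^2$, the term $\rho\|\beta^*\|_2^2$ can be replaced by $\rho^2\|\beta^*\|_2^2/\kappa^2$. We then give designs with $m\ge\log L$, satisfying all the design assumptions behind (2), on which this order is unavoidable until it reaches $\sigma^2$. The lower bound holds for every symmetric perturbation set, even one built from $X$, $\sigma$, $g$ and a bound on $\|\beta^*\|_2$.

Section 3 answers the second question in multi-task regression with standardized Gaussian covariates. There are $m$ tasks with $k$ samples each, so $n=km$ and $p=mL$. The table gives the worst-case error over group-sparse parameters of arbitrary norm. It assumes that $m$, $k$, $L/k$ and $L/g$ exceed an absolute constant. Here $C$ and $c$ are large and small absolute constants.

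| Perturbation set | Samples per task | Order of the error |
|---|---|---|
| Any symmetric set not depending on $Y$ | $k\le g\log(L/g)$ | at least $\sigma^2$ |
| Classic, best fixed radius | $k\ge Cg\log p$ | between $\sigma^2gm\log(L/k)/n$ and $\sigma^2gm\log p/n$ |
| Group, any fixed weights, any radius | $Cg\log p\le k\le cgm$ | at least $\sigma^2$ |
| Group, standard radius | $k\ge Cg(m+\log L)$ | at most $\sigma^2\rho$ |
| Intersection of classic and group | $k\ge Cg\log p$ | at most $\sigma^2\rho$ |

Thus, with many tasks, group adversarial training can fail until each task has as many samples as the group LASSO needs in total. In the third row the group restricted eigenvalue condition holds, and the classic procedure is consistent as soon as $k\gg g\log p$. The intersection has the rate of the group procedure and the sample size of the classic one. Its radii do not depend on $\sigma$, $g$ or $\beta^*$.

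### 1.1 Related Work

Ribeiro et al. (2023) prove a slow rate for adversarially trained linear regression and show that small radii lead to interpolation. Xie and Huo (2024) prove fast rates and formulate the group procedure, building on Blanchet and Kang (2017) and Chen and Paschalidis (2022). Stefansson et al. (2026) extend the slow rate and the $\ell_\infty$ fast rate to Wasserstein distributionally robust regression. All of these error bounds are upper bounds that grow with $\beta^*$. We know of no earlier lower bound specific to (1) that covers all perturbation norms.

Our lower bounds follow the idea of Bellec (2018) for penalized least squares: a weak penalty fits the noise, and a strong one biases large signals. Here the bias grows with the signal, because (1) then behaves like a least absolute deviation problem. For the least absolute deviation LASSO, Petersen and Jung (2020) characterize the tuning parameters that allow noiseless recovery. Lemma B.1 is a noisy counterpart of their necessary condition.

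Lounici et al. (2011) give upper and minimax lower bounds for multi-task regression, and show that the LASSO can lose a logarithmic factor. Negahban and Wainwright (2011) show that a block penalty can harm support recovery when supports overlap only partly. In our example they overlap completely.

The penalty induced by our intersection is a sum-of-components penalty of the kind introduced by Jalali et al. (2010) for least squares. Its analysis uses the primal-dual witness method of Wainwright (2009).

### 1.2 Notations and Preliminaries

The coordinates are partitioned into groups $G_1,\dots,G_L$ of size $m$, with $L\ge2$. We write $G_J=\bigcup_{l\in J}G_l$ and $\|\beta\|_{2,1}=\sum_l\|\beta_{G_l}\|_2$. The set $\Theta_g$ consists of the vectors supported on at most $g$ groups, where $1\le g\le L$, and $\Theta_g(R)=\{\beta\in\Theta_g:\|\beta\|_2\le R\}$.

For $f,f'\in\mathbb R^n$, let $\langle f,f'\rangle_n=f^\top f'/n$, $\|f\|_n=\|f\|_2/\sqrt n$ and $\|f\|_{n,1}=\|f\|_1/n$. The prediction error is $\mathcal E^2$, where
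$$\mathcal E=\|X(\widehat\beta-\beta^*)\|_n.$$
Every bound on $\mathcal E$ in Sections 2 and 3 holds for all minimizers of (1). The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants, which may change between occurrences. The following assumptions are in force throughout.

**Assumption 1.1 (Gaussian linear model).** $Y=X\beta^*+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$ and $\sigma>0$.

**Assumption 1.2 (Normalization).** $X_{G_l}^\top X_{G_l}/n=I_m$ for every $l$.

We say that $X$ satisfies the group restricted eigenvalue condition $\mathrm{GRE}(g,3)$ with constant $\kappa$ if $\|Xv\|_n\ge\kappa\|v_{G_J}\|_2$ whenever $|J|\le g$ and $\sum_{l\notin J}\|v_{G_l}\|_2\le3\sum_{l\in J}\|v_{G_l}\|_2$.

### 1.3 Organization of this Paper

Section 2 treats arbitrary perturbation sets. Section 3 compares specific sets in multi-task regression. Section 4 discusses limitations. The proofs are in the appendix.

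## 2 Adversarial Training with an Arbitrary Perturbation Set

This section gives the optimality conditions of (1) and then determines how far (2) can be improved.

### 2.1 Problem Formulation

A *perturbation set* is a nonempty compact convex set $U=-U\subset\mathbb R^p$. Every centered ball of every norm is one. With $h(\beta)=\max_{\Delta\in U}\Delta^\top\beta$, the inner maximum in (1) can be evaluated as in Proposition 1 of Ribeiro et al. (2023):
$$F(\beta)=\frac1n\sum_{i=1}^n\big(|Y_i-X_i^\top\beta|+h(\beta)\big)^2.$$
Minimizers exist, since $F$ is constant along the subspace $\{X\beta=0,\ h(\beta)=0\}$ and coercive on its orthogonal complement.

**Proposition 2.1 (Optimality Conditions).** Given $\widehat\beta$, put $r=Y-X\widehat\beta$, $t=h(\widehat\beta)$ and $N=\|r\|_{n,1}+t$. Then $\widehat\beta$ minimizes $F$ if and only if there are $\psi\in[-1,1]^n$ with $\psi_ir_i=|r_i|$ and $w\in U$ with $w^\top\widehat\beta=t$ such that
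$$X^\top u/n=Nw,\qquad u=r+t\psi. \tag{3}$$
In that case $F(\beta)\ge F(\widehat\beta)+2N(h(\beta)-w^\top\beta)$ for all $\beta$.

### 2.2 Convergence Analysis

The lower bound applies when group-sparse vectors can imitate the noise on small blocks of samples.

**Assumption 2.2 (Local Fitting Condition).** The design is fixed, and the samples are split into $M$ blocks of size $k=n/M$. Call a block *fittable* if there is $\beta\in\Theta_g$ such that $f=X\beta$ is nonzero, vanishes outside the block, and satisfies $\|\beta\|_2\le2\|f\|_n$ and
$$\epsilon^\top f\ge0.81\,\sigma\sqrt k\,\|f\|_2. \tag{4}$$
With probability at least $0.95$, at least half of the blocks are fittable.

What matters about the number $0.81$ is that it exceeds $\mathbb E|\epsilon_i|/\sigma=\sqrt{2/\pi}=0.7978\ldots$

**Theorem 2.3 (Lower Bound for Every Perturbation Set).** Suppose Assumption 2.2 holds with $k\ge C$, and let $R\ge\sigma$. Let $U$ be any perturbation set, possibly depending on $X,\sigma,g,R$ but not on $Y$. Then there is $\beta^*\in\Theta_g(R)$ such that, with probability at least $0.9$,
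$$\mathcal E^2\ge c\min\{\sigma^2,\ R^2/M^2\}.$$

The proof runs the estimator on pure noise. If it does not overfit, its optimality conditions show that $h$ is large at some signal concentrated on one block. The estimator is then biased at that signal.

Local fitting is compatible with the assumptions behind (2).

**Corollary 2.4.** Let $gm\ge C$, $n=gmM$ with an integer $M\ge256$, and $L=n/m+1$. Suppose $m\ge\log L$. There is a design with $p>n$ that satisfies Assumption 1.2 and $\mathrm{GRE}(g,3)$ with $\kappa=1/\sqrt2$, and has the following property. For all $R$ and $U$ as in Theorem 2.3, some $\beta^*\in\Theta_g(R)$ gives
$$\mathcal E^2\ge c\min\{\sigma^2,\ R^2\rho^2\}$$
with probability at least $0.9$.

The order $R^2\rho^2$ is attained.

**Proposition 2.5.** Suppose $X$ satisfies $\mathrm{GRE}(g,3)$ with constant $\kappa$, and $\rho\le c\kappa^2$. Let $U=\{\Delta:\max_l\|\Delta_{G_l}\|_2\le\delta\}$ with $\delta=8\sqrt{(m+\log L)/n}$. For each $\beta^*\in\Theta_g(R)$, with probability at least $1-2/L-Ce^{-cn}$,
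$$\mathcal E^2\le C\kappa^{-2}(\sigma^2\rho+R^2\rho^2).$$

**Remark 2.6.** The minimum with $\sigma^2$ in Theorem 2.3 is needed. The set $U=\{0\}$ gives least squares, for which $\mathcal E\le\|\epsilon\|_n$.

## 3 Group Adversarial Training in Multi-task Regression

We now turn to a standard random design, on which the shape of the perturbation set decides whether the estimator is consistent.

### 3.1 Problem Formulation

**Assumption 3.1 (Multi-task Design).** Let $n=km$. For $a\le m$ and $l\le L$, let $\gamma_{al}\sim\mathcal N(0,I_k)$ be independent, and put $z_{al}=\sqrt k\,\gamma_{al}/\|\gamma_{al}\|_2$. The design is
$$X=\sqrt m\,\mathrm{diag}(Z_1,\dots,Z_m),\qquad Z_a=(z_{a1},\dots,z_{aL}),$$
with groups $G_l=\{(a,l):a\le m\}$.

Equivalently, each of $L$ covariates interacts with the dummy variables of an $m$-level factor. Assumption 1.2 holds exactly, and $p>n$ means $L>k$. A subscript $a$ denotes the part of a vector that belongs to task $a$. Assumption 3.1 holds throughout this section, and probabilities refer to $(X,\epsilon)$ unless stated otherwise.

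**Proposition 3.2.** If $k\ge Cg\log p$, then $X$ satisfies $\mathrm{GRE}(g,3)$ with $\kappa=1/6$, with probability at least $1-C/L$.

Group adversarial training with weights $\omega_l>0$ and radius $\delta$ uses the set $\{\Delta:\max_l\omega_l\|\Delta_{G_l}\|_2\le\delta\}$. We also consider
$$U(\delta,\tau)=\big\{\Delta:\ \max_l\|\Delta_{G_l}\|_2\le\delta,\ \|\Delta\|_\infty\le\tau\big\}.$$
Taking $\delta=\infty$ gives the classic procedure, and taking $\tau=\infty$ gives the group procedure with equal weights. For finite radii,
$$h(\beta)=\min_{\beta'+\beta''=\beta}\big(\delta\|\beta'\|_{2,1}+\tau\|\beta''\|_1\big),$$
so (1) is a second-order cone program.

### 3.2 Convergence Analysis

The first result shows that group adversarial training fails at signals that are spread unevenly over the tasks.

**Theorem 3.3 (Lower Bound for Group Adversarial Training).** Let $Cg\log p\le k<L$. Fix nonrandom weights, and let $K$ consist of $\lfloor k/4\rfloor$ groups with the largest weights, with ties broken arbitrarily. Fix $\beta^*\in\Theta_g$ vanishing on $G_K$. Put $R=\|\beta^*\|_2$ and $B=\|\beta^*\|_{2,1}$, and suppose that $R\ge\sigma$ and
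$$\sum_{a=1}^m\|\beta_a^*\|_2\le c\sqrt{m/k}\,B. \tag{5}$$
With probability at least $1-C/L$, simultaneously for all $\delta\ge0$,
$$\mathcal E^2\ge c\min\Big\{\sigma^2,\ \frac{B^4}{k^2R^2}\Big\}.$$
On the same event, $\mathcal E^2\ge cB^4/(k^2R^2)$ whenever $\min_l\delta/\omega_l\ge1/(20\sqrt k)$.

Since the bound is simultaneous in $\delta$, it covers cross-validation and oracle choices of the radius. Condition (5) holds, for example, when $g$ covariates have coefficients of equal size in a fraction at most $cg/k$ of the tasks and zero coefficients elsewhere.

Limiting each coordinate of the perturbation removes the problem.

**Theorem 3.4 (Prediction Error Analysis for the Intersection).** Let $\delta,\tau\in(0,\infty]$ be nonrandom and satisfy
$$\delta\ge\delta_n:=4\sqrt{\frac{m+\log L}{n}},\qquad\tau\ge\tau_n:=3\sqrt{\frac{\log p}{n}},\qquad gm\min\{\delta,\tau\}^2\le c. \tag{6}$$
Let $U=U(\delta,\tau)$, and fix $\beta^*$ of any norm supported on $G_J$, where $|J|=g$. With probability at least $1-C/L$, every minimizer is supported on $G_J$ and
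$$\mathcal E^2\le C\sigma^2g\min\{\delta^2,m\tau^2\}.$$

Substituting three pairs of radii gives the upper bounds in the table.

**Corollary 3.5.** For each $\beta^*\in\Theta_g$, each of the following holds with probability at least $1-C/L$.

1. If $k\ge Cg\log p$ and $U=U(\delta_n,\tau_n)$, then $\mathcal E^2\le C\sigma^2\rho$.
2. If $k\ge Cg\log p$ and $U=U(\infty,\tau_n)$, then $\mathcal E^2\le C\sigma^2g\log p/k$.
3. If $k\ge Cg(m+\log L)$ and $U=U(\delta_n,\infty)$, then $\mathcal E^2\le C\sigma^2\rho$.

The radii in Corollaries 2.4 and 3.5 of Xie and Huo (2024) exceed $\tau_n$ and $\delta_n$ by bounded factors, so they may be used instead. The minimax lower bound for multi-task designs with bounded sparse eigenvalues has order $\sigma^2g(m+\log(eL/g))/n$ (Lounici et al., 2011, Theorem 6.1). This is the order of $\sigma^2\rho$ when $L\ge g^2$ or $m\ge\log L$.

**Corollary 3.6 (The Comparison Can Reverse).** Let $Cg\log p\le k\le cgm$, $k<L$ and $R\ge\sigma$. For any nonrandom weights there is $\beta^*$ of norm $R$, whose support is exactly a union of $g$ groups, such that the following hold with probability at least $1-C/L$.

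1. Group adversarial training has $\mathcal E^2\ge c\min\{\sigma^2,R^2\rho^2\}$ for all radii. With the weights and radius of Xie and Huo (2024), it has $\mathcal E^2\ge cR^2\rho^2$.
2. Classic adversarial training with radius $\tau_n$ has $\mathcal E^2\le C\sigma^2g\log p/k$.

**Remark 3.7.** This signal has $s=gm=|G_J|$ nonzero entries, the most favorable case in the comparison made by Xie and Huo. Take $k\asymp g\log^2p$, $m\gg\log^2p$ and $R\asymp\sigma\log^2p$. The classic error is then $O(\sigma^2/\log p)$, while the group error stays above $c\sigma^2$. This does not contradict their theorems. Bound (2) is large for such $R$, and their $\ell_\infty$ bound requires a restricted eigenvalue condition of order $s$, which fails here because $s>k$.

The last theorem shows that the sample size in Corollary 3.5(1) is needed, and that the classic procedure does lose a logarithm.

**Theorem 3.8 (Lower Bounds for the Remaining Cases).** Suppose $\min\{k,m,L/g\}\ge C$.

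(a) Let $k\le g\log(L/g)$. With probability at least $1-20e^{-m/8}$ over $X$, the following holds. For every perturbation set not depending on $Y$, some $\beta^*\in\Theta_g(m\sigma)$ gives $\mathcal E^2\ge c\sigma^2$ with probability at least $0.9$ over $\epsilon$.

(b) Let $k\ge Cg\log p$ and $L\ge Ck$. For every nonrandom $\tau\ge0$ there is $\beta^*\in\Theta_g(\sigma)$ such that classic adversarial training with radius $\tau$ has $\mathcal E^2\ge c\sigma^2gm\log(L/k)/n$ with probability at least $0.9$.

If $L\ge\max\{m,g^2\}$, then $\log p\le4\log(L/g)$, so part (a) matches Corollary 3.5(1) up to a constant. The obstruction in (a) is not information-theoretic. By a union bound over supports, least squares over $\Theta_g$ has error $O(\sigma^2\rho)$ on every design, and $\rho\to0$ when $k\gg g$ and $m\ge\log L$.

## 4 Discussions

A group restricted eigenvalue condition does not protect adversarial training against strong signals, and in the worst case no symmetric perturbation set does. In Gaussian multi-task regression, intersecting the classic and group sets gives the group rate at the smallest possible order of sample size, provided $L\ge\max\{m,g^2\}$.

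Our results concern the unperturbed in-sample error, and the constants are not optimized. As in Xie and Huo (2024), all samples share one perturbation set, which acts on all $p$ coordinates. Sample-dependent sets are not covered. Theorem 3.3 allows the radius to depend on the responses, but Theorems 2.3 and 3.8 do not. We leave open whether a different shape with a response-dependent radius can succeed below $g\log(L/g)$ samples per task.

## References

- Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
- Blanchet, J. and Kang, Y. (2017). Distributionally robust groupwise regularization estimator. *ACML*.
- Chen, R. and Paschalidis, I. C. (2022). Robust grouped variable selection using distributionally robust optimization. *J. Optim. Theory Appl.*, 194.
- Jalali, A., Ravikumar, P., Sanghavi, S., and Ruan, C. (2010). A dirty model for multi-task learning. *NeurIPS*.
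- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lounici, K., Pontil, M., van de Geer, S., and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.*, 39.
- Negahban, S. and Wainwright, M. J. (2011). Simultaneous support recovery in high dimensions: benefits and perils of block $\ell_1/\ell_\infty$-regularization. *IEEE Trans. Inf. Theory*, 57.
- Petersen, H. B. and Jung, P. (2020). Robust instance-optimal recovery of sparse signals at unknown noise levels. arXiv:2008.08385.
- Raskutti, G., Wainwright, M. J., and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *JMLR*, 11.
- Ribeiro, A. H., Zachariah, D., Bach, F., and Schön, T. B. (2023). Regularization properties of adversarially-trained linear regression. *NeurIPS*.
- Stefansson, E., Vävinggren, D., and Ribeiro, A. H. (2026). Distributionally robust linear regression through the lens of adversarial training. arXiv:2609.39449.
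- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory*, 55.
- Xie, Y. and Huo, X. (2024). High-dimensional (group) adversarial training in linear regression. arXiv:2405.13940.

# Appendix

We keep the notation of Proposition 2.1 and write $f^*=X\beta^*$, $e=X(\widehat\beta-\beta^*)$ and $\xi=\mathrm{sign}(\epsilon)$. Thus $r=\epsilon-e$ and $\mathcal E=\|e\|_n$. By Gaussian concentration, the event
$$\Omega=\{0.79\sigma\le\|\epsilon\|_{n,1}\le0.8\sigma,\ \|\epsilon\|_n\le2\sigma\}$$
has probability at least $1-Ce^{-cn}$.

Call a random vector $\zeta$ *1-sub-Gaussian* if $\mathbb Ee^{\nu^\top\zeta}\le e^{\|\nu\|_2^2/2}$ for all $\nu$. The vectors $\epsilon/\sigma$, $\xi$ and $z_{al}$ have this property. For $\zeta\in\mathbb R^m$, averaging over $\nu\sim\mathcal N(0,I_m/2)$ gives $\mathbb Ee^{\|\zeta\|_2^2/4}\le2^{m/2}$, so
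$$\mathbb P\big(\|\zeta\|_2^2\ge8(m+\log L)\big)\le L^{-2}. \tag{7}$$

## A Proof of Proposition 2.1

The subgradients of the $i$th summand of $F$ at $\widehat\beta$ are the vectors $2(|r_i|+t)(-\psi_iX_i+w_i)$. Here $\psi_i\in\partial|\cdot|(r_i)$, and $w_i$ lies in the convex set $\partial h(\widehat\beta)=\{w\in U:w^\top\widehat\beta=t\}$. Since $(|r_i|+t)\psi_i=u_i$, the condition $0\in\partial F(\widehat\beta)$ gives (3).

Conversely, assume (3). We have
$$|Y_i-X_i^\top\beta|+h(\beta)-(|r_i|+t)\ge-\psi_iX_i^\top(\beta-\widehat\beta)+h(\beta)-t.$$
Using $x^2\ge y^2+2y(x-y)$ with $y=|r_i|+t$ and averaging over $i$,
$$F(\beta)-F(\widehat\beta)\ge-2\langle u,X(\beta-\widehat\beta)\rangle_n+2N(h(\beta)-t)=2N(h(\beta)-w^\top\beta).\qquad\square$$

## B Proof of Theorem 2.3

We begin with two deterministic lemmas. Call $y\in\mathbb R^n$ *feasible* if $X^\top y/n\in U$.

**Lemma B.1 (Bias Inequality).** Every minimizer and every feasible $y$ satisfy
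$$t\ge\langle y,f^*\rangle_n-\|y\|_n\mathcal E, \tag{8}$$
$$t\big(t+\|\epsilon\|_{n,1}-\|f^*\|_{n,1}-2\mathcal E\big)\le\langle\epsilon,f^*\rangle_n+\mathcal E\big(\|f^*\|_n+\|\epsilon\|_n\big). \tag{9}$$

*Proof.* Feasibility gives $t\ge\langle y,f^*+e\rangle_n$, which implies (8). Multiplying (3) by $\widehat\beta$ gives
$$Nt=\langle u,f^*+e\rangle_n\le\langle\epsilon-e,f^*+e\rangle_n+t(\|f^*\|_{n,1}+\mathcal E).$$
Now use $N\ge t+\|\epsilon\|_{n,1}-\mathcal E$ and the Cauchy–Schwarz inequality. $\square$

**Lemma B.2 (Pure Noise).** Split the samples into $M$ blocks of size $k$. Suppose that $\beta^*=0$, that $\Omega$ holds, and that some minimizer has $\mathcal E\le10^{-8}\sigma$. For each of at least $M/2$ blocks, let a nonzero vector be given that vanishes outside the block and satisfies (4). Then one of these vectors $f$ and some feasible $y$ satisfy
$$\|y\|_n\le3,\qquad\langle y,f\rangle_n\ge1.01\|f\|_n/\sqrt M.$$

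*Proof.* Put $\eta=10^{-4}$. We have $\|u\|_n^2\le F(\widehat\beta)\le F(0)\le4\sigma^2$. Hence $t^2\le Nt=\langle u,e\rangle_n\le2\eta^2\sigma^2$, so $\mathcal E+t\le3\eta\sigma$. It follows that
$$\|u-\epsilon\|_n\le3\eta\sigma,\qquad0.78\sigma\le N\le(0.8+3\eta)\sigma.$$
By (3), $y=u/N$ is feasible, and $\|y\|_n\le3$. On at least one of the given blocks, the Euclidean norm of $u-\epsilon$ is at most $\sqrt{18k}\,\eta\sigma\le5\eta\sigma\sqrt k$. The vector $f$ of that block satisfies
$$y^\top f\ge\frac{0.81-5\eta}{0.8+3\eta}\sqrt k\|f\|_2\ge1.01\sqrt k\|f\|_2.$$
Dividing by $n$ finishes the proof. $\square$

**We now prove Theorem 2.3.** Let $\Omega'$ be the event that $\Omega$ holds and at least half of the blocks are fittable. Its probability is at least $0.9$.

**First Case:** for $\beta^*=0$, all minimizers have $\mathcal E>10^{-8}\sigma$ throughout $\Omega'$. Then $\beta^*=0$ proves the theorem.

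**Second Case:** some realization in $\Omega'$ has a minimizer with $\mathcal E\le10^{-8}\sigma$. Fix that realization, and take $y$ and $f=X\beta$ from Lemma B.2. Let $\beta^*$ be the positive multiple of $\beta$ with $\|f^*\|_n=R/2$, so that $\beta^*\in\Theta_g(R)$. The vectors $y$ and $\beta^*$ are now deterministic, and feasibility of $y$ does not involve the responses.

Put $T=R/(2\sqrt M)$. Then $\langle y,f^*\rangle_n\ge1.01T$, and $\|f^*\|_{n,1}\le T$ because $f^*$ is supported on one block. Generate responses from $\beta^*$. Since $\langle\epsilon,f^*\rangle_n\sim\mathcal N(0,\sigma^2T^2/k)$, with probability at least $0.9$ both $\Omega$ and $\langle\epsilon,f^*\rangle_n\le0.79\sigma T$ hold.

On this event, suppose $\mathcal E\le T/1000$. Then (8) gives $t\ge1.007T$, and (9) gives
$$T(0.005T+0.79\sigma)\le0.79\sigma T+2.5R\,\mathcal E.$$
Thus $\mathcal E\ge R/(2000M)$. The same bound holds if $\mathcal E>T/1000$. $\square$

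## C Proof of Corollary 2.4

Put $q=n/m=gM$. Let $V\in\mathbb R^{n\times m}$ consist of $q$ stacked copies of $I_m/\sqrt q$. Take $X=\sqrt n\,[I_n,\ V]$, with groups of consecutive columns. Assumption 1.2 holds, and $p=n+m$.

On the cone in $\mathrm{GRE}(g,3)$ we have $\|v\|_{2,1}\le4\sqrt g\|v\|_2$. Therefore
$$\|Xv\|_n^2=\|v\|_2^2+\frac2{\sqrt q}\sum_{l<L}v_{G_l}^\top v_{G_L}\ge\Big(1-\frac8{\sqrt M}\Big)\|v\|_2^2\ge\frac12\|v\|_2^2.$$

Split the samples into $M$ consecutive blocks of size $k=gm$. The restriction $f$ of $\epsilon$ to a block equals $X\beta$ for some $\beta\in\Theta_g$ with $\|\beta\|_2=\|f\|_n$. It satisfies (4) if $\|f\|_2\ge0.81\sigma\sqrt k$. These events are independent and have probability at least $3/4$. By Hoeffding's inequality, at least half of them occur with probability at least $1-e^{-M/8}$. Apply Theorem 2.3 and use $\rho\le2/M$. $\square$

## D Proof of Proposition 2.5

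Put $t^*=h(\beta^*)$, $N^*=\|\epsilon\|_{n,1}+t^*$ and $u^*=\epsilon+t^*\xi$. Apply (7) to $X_{G_l}^\top\epsilon/(\sigma\sqrt n)$ and $X_{G_l}^\top\xi/\sqrt n$. With the stated probability, $\Omega$ holds and
$$\max_l\|X_{G_l}^\top u^*/n\|_2\le(\sigma+t^*)\delta/\sqrt8\le N^*\delta/2.$$

Let $d=t-t^*$ and $d'=\|r\|_{n,1}-\|\epsilon\|_{n,1}$. Then $|d'|\le\mathcal E$ and $d'\ge-\langle\xi,e\rangle_n$. Expanding the squares gives
$$
\begin{aligned}
0\ge F(\widehat\beta)-F(\beta^*)&=\mathcal E^2+2dd'+d^2-2\langle\epsilon,e\rangle_n+2t^*d'+2N^*d\\
&\ge(\mathcal E-|d|)^2-2\langle u^*,e\rangle_n+2N^*d.
\end{aligned}
$$
Let $A$ and $A'$ be the sums of $\|(\widehat\beta-\beta^*)_{G_l}\|_2$ over the groups inside and outside the support of $\beta^*$. Since $-d\le\delta(A-A')$,
$$(\mathcal E-|d|)^2\le N^*\delta(3A-A').$$
Hence $A'\le3A$, and $\mathrm{GRE}(g,3)$ gives $A\le\sqrt g\,\mathcal E/\kappa$. As $\delta\sqrt g=8\sqrt\rho$ and $\rho\le c\kappa^2$, we get $|d|\le4\delta A\le\mathcal E/2$. Thus $\mathcal E\le12N^*\delta\sqrt g/\kappa$. Finally, $N^*\le\sigma+\delta\sqrt gR$. $\square$

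## E Proof of Proposition 3.2

We first collect the properties of the design used here and below.

**Lemma E.1.** Let $k\ge Cg\log p$. Fix disjoint sets of groups $J,K$ with $|J|\le g$ and $|K|\le k/4$, and fix $b$ supported on $G_J$. Put $\Gamma_a=(\gamma_{al})_{l\in J}$. Let $Q=\mathrm{diag}(Q_1,\dots,Q_m)$ be the orthogonal projection onto the complement of the column space of $X_{G_K}$. With probability at least $1-C/L$, the event $\Omega$ holds and, for all $a$ and $l$:

(i) $\|\epsilon_a\|_2\le1.01\sigma\sqrt k$, and both $\|\gamma_{al}\|_2/\sqrt k$ and the singular values of $\Gamma_a/\sqrt k$ lie in $[0.99,1.01]$.

(ii) The singular values of $(z_{al})_{l\in J\cup K}/\sqrt k$ lie in $[1/4,2]$.

(iii) With $d_{al}=\|Q_az_{al}\|_2^2/k$, which lies in $[1/16,1]$ for $l\in J$,
$$\big|(X^\top QXb/n)_{al}-d_{al}b_{al}\big|\le\frac{\|b_a\|_2}{32\sqrt g}.$$

*Proof.* The singular values of a standard Gaussian $k\times j$ matrix, $j\le k$, lie within $\sqrt j+x$ of $\sqrt k$ with probability at least $1-2e^{-cx^2}$ (Vershynin, 2018, Section 7.3). A union bound gives (i) and (ii). The range of $d_{al}$ follows from (ii).

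The difference in (iii) is zero for $l\in K$. For $l\notin K$ it equals $z_{al}^\top\nu/k$, where $\nu=Q_a\sum_{l'\ne l}b_{al'}z_{al'}$ is independent of $z_{al}$. On (ii), $\|\nu\|_2\le2\sqrt k\|b_a\|_2$. Conditionally on any $\nu$ with this bound, (iii) fails with probability at most $2e^{-k/(8192g)}$. Take a union bound over the $p$ coordinates. $\square$

**We now prove Proposition 3.2.** Theorem 1 of Raskutti et al. (2010) states that a standard Gaussian $k\times L$ matrix $W$ satisfies
$$\|W\nu\|_2/\sqrt k\ge\|\nu\|_2/4-9\sqrt{\log L/k}\,\|\nu\|_1\quad\text{for all }\nu$$
with probability at least $1-Ce^{-ck}$. Apply this to each task, and rescale the columns using (i). This gives
$$\|v_a\|_2/5\le\|Z_av_a\|_2/\sqrt k+10\sqrt{\log L/k}\,\|v_a\|_1.$$
Take Euclidean norms over $a$. On the cone, Minkowski's inequality gives $(\sum_a\|v_a\|_1^2)^{1/2}\le\|v\|_{2,1}\le4\sqrt g\|v\|_2$. Hence
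$$\|Xv\|_n\ge\big(1/5-40\sqrt{g\log L/k}\big)\|v\|_2\ge\|v\|_2/6.\qquad\square$$

## F Proof of Theorem 3.3

Let $J$ be the set of nonzero groups of $\beta^*$. Define $b_{G_l}=\beta^*_{G_l}/\|\beta^*_{G_l}\|_2$ for $l\in J$, and $b=0$ elsewhere. We work on the event of Lemma E.1.

The projection $P=I-Q$ is independent of $\epsilon$ and has rank $m\lfloor k/4\rfloor\ge n/5$. By the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1), if $\zeta$ has independent centered entries with bounded sub-Gaussian norms, then for $0<x\le1$ the form $\zeta^\top P\zeta$ lies within $xn$ of its mean with probability at least $1-2e^{-cx^2n}$. Apply this, given $X$, to $\xi$ and to $\epsilon/\sigma\pm\xi$, and polarize. Together with Hoeffding's inequality, we obtain with probability at least $1-Ce^{-cn}$ that
$$\langle\xi,P\xi\rangle_n\ge0.15,\qquad\langle\xi,P\epsilon\rangle_n\ge0.15\sigma,\qquad\#\{i:|\epsilon_i|\le10^{-4}\sigma\}\le10^{-4}n. \tag{10}$$
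None of these events depends on $\delta$. Put $\delta_0=1/(20\sqrt k)$. By the choice of $K$, every $\delta$ falls into one of the following cases.

**First Case:** $\delta/\omega_l<\delta_0$ for all $l\in K$.

Lemma E.1(ii) and (3) give
$$\|Pu\|_n\le4\|X_{G_K}^\top u/n\|_2\le4N\delta_0\sqrt{|K|}\le N/10. \tag{11}$$
Suppose $\mathcal E\le10^{-6}\sigma$. We have $\psi_i=\xi_i$ unless $|\epsilon_i|\le10^{-4}\sigma$ or $|e_i|>10^{-4}\sigma$. At most $2\cdot10^{-4}n$ indices are of these two kinds, so $\|\psi-\xi\|_n\le0.03$. Hence $\|u-(\epsilon+t\xi)\|_n\le0.03(\sigma+t)$, and (10) yields
$$\|Pu\|_n\ge\langle\xi,Pu\rangle_n\ge0.12(\sigma+t).$$
This contradicts (11), because $N\le0.8\sigma+\mathcal E+t\le\sigma+t$. Thus $\mathcal E>10^{-6}\sigma$.

**Second Case:** $\delta/\omega_l\ge\delta_0$ for all $l\notin K$.

Let $y=\delta_0QXb/2$. The vector $X^\top QXb/n$ vanishes on $G_K$. By Lemma E.1(iii) and $\|b\|_2\le\sqrt g$, its $l$th group lies within distance $1/32$ of $(d_{al}b_{al})_{a\le m}$. Therefore $y$ is feasible, and
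$$\|y\|_n\le\delta_0\sqrt g,\qquad\langle y,f^*\rangle_n\ge\frac{\delta_0}2\Big(\frac B{16}-\frac B{32}\Big)=\frac{\delta_0B}{64}.$$

Put $T=\delta_0B/128$. We may suppose $\mathcal E\le cB^2/(kR)$. Since $B\le\sqrt gR$ and $g\le k$, this implies $\sqrt g\,\mathcal E\le B/128$ and $\mathcal E\le T/8$. Then (8) gives $t\ge T$.

By (5) and Lemma E.1(ii),
$$H:=\frac1m\sum_a\frac{\|f_a^*\|_2}{\sqrt k}\le\frac2{\sqrt m}\sum_a\|\beta_a^*\|_2\le\frac T4.$$
Also $\|f^*\|_{n,1}\le H$, $\langle\epsilon,f^*\rangle_n\le1.01\sigma H$ and $\|f^*\|_n\le2R$. Substituting in (9),
$$T(T/2+0.79\sigma)\le\sigma T/2+4R\,\mathcal E.$$
Hence $\mathcal E\ge T^2/(8R)\ge cB^2/(kR)$. This case also proves the last assertion of the theorem. $\square$

## G Proof of Theorem 3.4

Write $c_0$ for the constant in (6). Since $\log p\le m+\log L$, condition (6) implies $g\log p/k\le c_0$. The constants $C$ in this proof do not depend on $c_0$.

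We first control the absolute loss within a task. For $\theta\in\mathbb R^g$, let
$$\Lambda_a(\theta)=\big(\|\epsilon_a-\Gamma_a\theta\|_1-\|\epsilon_a\|_1\big)/k.$$

**Lemma G.1.** There is a function $x_a\ge0$ of $(\Gamma_a,\epsilon_a)$ with the following two properties.

(i) $\mathbb P(kx_a^2>C(g+y))\le e^{-y}$ for all $y\ge0$.

(ii) If $x_a<1$, $0\le\lambda<1/5$ and $\Lambda_a(\theta)\le\lambda\|\theta\|_2$, then $\|\theta\|_2\le\sigma\max\{2x_a,10\lambda\}$.

*Proof.* For $\|\theta\|_2\le\sigma$,
$$\mathbb E\Lambda_a(\theta)=\sqrt{2/\pi}\Big(\sqrt{\sigma^2+\|\theta\|_2^2}-\sigma\Big)\ge0.33\|\theta\|_2^2/\sigma.$$
Let $S(x)=\sup_{\|\theta\|_2\le\sigma x}|\Lambda_a(\theta)-\mathbb E\Lambda_a(\theta)|/(\sigma x)$. Each summand of $k\Lambda_a$ is a 1-Lipschitz function of $(\Gamma_a\theta)_i$ that vanishes at zero. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) each cost a factor of two. For convex increasing $\Phi$ they give
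$$\mathbb E\Phi(S(x))\le\mathbb E\Phi\big(4\|\Gamma_a^\top\iota\|_2/k\big),$$
where $\iota$ is an independent vector of uniform signs. Since $\Gamma_a^\top\iota\sim\mathcal N(0,kI_g)$, we get $\mathbb Ee^{kS(x)^2/64}\le2^{g/2}$. Thus
$$\mathbb P(S(x)>x/10)\le e^{g-kx^2/6400}.$$

Let $x_a$ be the largest $x\in\{1,1/2,1/4,\dots\}$ with $S(x)>x/10$, or zero if there is none. Summing over the dyadic values gives
$$\mathbb P\big(kx_a^2\ge6400(g+1+y)\big)\le\sum_{j\ge0}e^{g-4^j(g+1+y)}\le e^{-y},$$
which proves (i).

For (ii), let $\theta\ne0$, and let $x$ be the largest of these dyadic values with $\sigma x\le\|\theta\|_2$. Convexity and $\Lambda_a(0)=0$ give $\Lambda_a(\sigma x\theta/\|\theta\|_2)\le\lambda\sigma x$. Hence $0.33x\le\lambda+S(x)$, so $x\le\max\{x_a,5\lambda\}<1$. Maximality of $x$ now gives $\|\theta\|_2<2\sigma x$. $\square$

**We now prove Theorem 3.4.**

**Part I: the problem restricted to $G_J$.** Define
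$$\mu_a=x_a+\frac{\|\Gamma_a^\top\epsilon_a\|_2}{\sqrt k\,\|\epsilon_a\|_2}.$$
The vector $\Gamma_a^\top\epsilon_a/\|\epsilon_a\|_2$ is standard Gaussian. So the $\mu_a$ are independent and satisfy $\mathbb P(k\mu_a^2>C(g+y))\le e^{-y}$. A union bound and the Chernoff bound for a sum of exponential variables give, with probability at least $1-2/L$,
$$\max_a\mu_a^2\le C\,\frac{g+\log p}k\le Cc_0,\qquad\frac1m\sum_a\mu_a^2\le C\,\frac{gm+\log L}n. \tag{12}$$
Let $\mathcal A$ be the event that (12), $\Omega$, and the bounds on $\Gamma_a$ and $\epsilon_a$ in Lemma E.1(i) hold. It depends only on $\epsilon$ and the matrices $\Gamma_a$, and it has probability at least $1-C/L$.

On $\mathcal A$, take any minimizer of $F$ among the vectors supported on $G_J$, and apply Proposition 2.1 to this restricted problem. Write $e_a=\Gamma_a\theta_a$. Equation (3) becomes
$$\Gamma_a^\top u_a/k=N\nu_a,\qquad\nu_{al}=\sqrt m\,w_{al}\|\gamma_{al}\|_2/\sqrt k\quad(l\in J).$$
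Put $\lambda_a=\|\nu_a\|_2$ and $D^2=\min\{\delta^2,m\tau^2\}$. Since $|w_{al}|\le\min\{\delta,\tau\}$ and $\|w_{G_l}\|_2\le D$,
$$\max_a\lambda_a^2\le2c_0,\qquad\frac1m\sum_a\lambda_a^2\le2gD^2. \tag{13}$$

We have $\psi_a^\top e_a=\psi_a^\top\epsilon_a-\|r_a\|_1\le-k\Lambda_a(\theta_a)$. Multiplying the equation of task $a$ by $\theta_a$ therefore gives
$$\Big[0.98\|\theta_a\|_2^2-\Big(\frac{\|\Gamma_a^\top\epsilon_a\|_2}k+\|r\|_{n,1}\lambda_a\Big)\|\theta_a\|_2\Big]+t\Big[\Lambda_a(\theta_a)-\lambda_a\|\theta_a\|_2\Big]\le0.$$
At least one bracket is nonpositive, whatever the value of $t\ge0$. This step removes the dependence on $\beta^*$. Use $\|r\|_{n,1}\le0.8\sigma+\mathcal E$ for the first bracket and Lemma G.1(ii) for the second. In either case,
$$\|\theta_a\|_2\le2\sigma\mu_a+(10\sigma+2\mathcal E)\lambda_a. \tag{14}$$

Since $\mathcal E\le1.01\max_a\|\theta_a\|_2$, the first bounds in (12) and (13) give $\max_a\|\theta_a\|_2\le C\sqrt{c_0}\,\sigma$. For small $c_0$ it follows that
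$$\mathcal E\le\max_a\|e_a\|_2/\sqrt k\le0.01\sigma. \tag{15}$$
Square (14) and average over $a$. Condition (6) gives $D^2\ge(m+\log L)/n$, so
$$\mathcal E^2\le C\sigma^2\Big(\frac{gm+\log L}n+gD^2\Big)\le C\sigma^2gD^2.$$

**Part II: the remaining groups.** Condition on a realization of $\epsilon$ and $(\Gamma_a)_a$ in $\mathcal A$. Fix one restricted minimizer with its $u$, $t$ and $N$. By (15),
$$\|u_a\|_2/\sqrt k\le1.02\sigma+t,\qquad N\ge0.78\sigma+t.$$
Hence $\|u_a\|_2^2\le2kN^2$.

Extend $w$ to all coordinates by $w=X^\top u/(nN)$. For $l\notin J$, the entries $w_{al}=\sqrt m\,z_{al}^\top u_a/(nN)$ are conditionally independent, and $\sqrt{n/2}\,w_{G_l}$ is 1-sub-Gaussian. By (7) and the scalar sub-Gaussian tail bound,
$$\mathbb P(\|w_{G_l}\|_2\ge\delta)\le L^{-2},\qquad\mathbb P(|w_{al}|\ge\tau)\le2p^{-9/4}.$$
With conditional probability at least $1-3/L$, both constraints defining $U$ hold strictly on every group outside $J$.

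In that case $w\in U$. Since $U$ is a product over groups, $h(\beta)>w^\top\beta$ whenever $\beta$ is not supported on $G_J$. By Proposition 2.1, every unrestricted minimizer is then supported on $G_J$, and Part I applies to it. $\square$

## H Proof of Corollaries 3.5 and 3.6

Corollary 3.5 follows from Theorem 3.4, since $gm\tau_n^2=9g\log p/k$ and $gm\delta_n^2=16g(m+\log L)/k$.

For Corollary 3.6, choose $g$ groups $J$ outside the set $K$ of Theorem 3.3. For $l\in J$, put $\beta^*_{1l}=b_0$ and $\beta^*_{al}=b_0/m$ for $a\ge2$, where $b_0>0$ is chosen so that $\|\beta^*\|_2=R$. Then
$$B=\sqrt gR\ge gb_0,\qquad\sum_a\|\beta^*_a\|_2\le2\sqrt g\,b_0.$$
Thus (5) follows from $k\le cgm$. The assumed range of $k$ forces $m\ge\log L$, so $B^2/(kR)=Rg/k\ge R\rho/2$. The tuning of Xie and Huo has $\delta/\omega_l\ge\sqrt{m/n}=1/\sqrt k$. Apply Theorem 3.3 and Corollary 3.5(2). $\square$

## I Proof of Theorem 3.8

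We first fit the noise of one task with few covariates.

**Lemma I.1.** Let $q$ be a positive integer with $\min\{k,L/q\}\ge C$ and $k\le q\log(L/q)$. For each task there is an event of probability at least $3/4$, and these events are independent, on which the following holds. Some $\beta$ with $q$ nonzero entries, all in that task, has $f=X\beta$ satisfying (4) and
$$\|\beta\|_2\le2\|f\|_n,\qquad\|f\|_2\ge q\sqrt{\log(L/q)},\qquad\|\beta\|_1\le\frac q{\sqrt n}\max_l\|\gamma_{al}\|_2.$$

*Proof.* Condition on $\epsilon_a$, and put $\nu=\epsilon_a/\|\epsilon_a\|_2$. Take $q$ disjoint sets of $\lfloor L/q\rfloor$ covariates. In the $j$th set, let $l_j$ maximize $|\nu^\top\gamma_{al}|$. Put
$$\beta_{al_j}=\mathrm{sign}(\nu^\top\gamma_{al_j})\,\|\gamma_{al_j}\|_2/\sqrt n.$$
Then $f_a=\sum_j\mathrm{sign}(\nu^\top\gamma_{al_j})\gamma_{al_j}=S\nu+f^\perp$, where $S=\sum_j|\nu^\top\gamma_{al_j}|$ and $\perp$ denotes the component orthogonal to $\nu$.

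The $q$ maxima are independent, have variance at most one, and have mean $(1+o(1))\sqrt{2\log(L/q)}$ as $L/q\to\infty$. The orthogonal components are independent of the selection, so $f^\perp$ is centered Gaussian with covariance $qI$ on $\nu^\perp$. By Chebyshev's inequality, the following hold together with probability at least $3/4$:
$$S^2\ge1.98q^2\log(L/q)\ge1.98qk,\qquad\|\epsilon_a\|_2\ge0.999\sigma\sqrt k,$$
$$\|f^\perp\|_2^2\le1.01qk,\qquad\sum_j\|\gamma_{al_j}^\perp\|_2^2\le1.01qk.$$
Inequality (4) follows from $0.999\sqrt{1.98/2.99}>0.81$. Also $n\|\beta\|_2^2\le S^2+1.01qk\le2\|f\|_2^2$. The other two bounds are immediate. $\square$

By Hoeffding's inequality, at least half of these $m$ events occur with probability at least $1-e^{-m/8}$.

**Proof of (a).** Take $q=g$. By Markov's inequality, $X$ satisfies Assumption 2.2 with $M=m$ with probability at least $1-20e^{-m/8}$. Apply Theorem 2.3 with $R=m\sigma$. $\square$

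**Proof of (b).** Put $\tau_0=\frac12\sqrt{\log(L/k)/n}$ and $\lambda=\tau_0\sqrt{gm}\le1$. We must show that $\mathcal E\ge c\lambda\sigma$.

**First Case:** $\tau<\tau_0$. Take $\beta^*=0$ and $q=k$. With probability at least $0.9$, the event $\Omega$ holds, $\max_{a,l}\|\gamma_{al}\|_2\le2\sqrt k$, and at least half of the events in Lemma I.1 occur. If some minimizer had $\mathcal E\le10^{-8}\sigma$, Lemma B.2 would give
$$\frac{k\sqrt{\log(L/k)}}{\sqrt{nm}}\le\langle y,X\beta\rangle_n\le\tau\|\beta\|_1\le\frac{2\tau k\sqrt k}{\sqrt n}.$$
This says $\tau\ge\tau_0$, a contradiction.

**Second Case:** $\tau\ge\tau_0$. Let $\beta^*$ equal $b_0=\sigma/(8\sqrt{gm})$ on all coordinates of $g$ fixed groups, and zero elsewhere. Apply Lemma E.1 with $K=\varnothing$ and $b=\beta^*$, together with a Gaussian tail bound. With probability at least $0.9$, the event $\Omega$ holds and
$$\sigma/16\le\|f^*\|_n\le\sigma/4,\qquad\|X^\top f^*/n\|_\infty\le2b_0,\qquad\langle\epsilon,f^*\rangle_n\le\sigma^2/\sqrt n.$$
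In particular, $y=4\lambda f^*/\sigma$ is feasible.

We may suppose $\mathcal E\le\sigma/32$. Then (8) gives $t\ge\lambda\sigma/128$, and the second factor on the left of (9) is at least $0.4\sigma$. Hence
$$\lambda\sigma^2/320\le\sigma^2/\sqrt n+3\sigma\mathcal E.$$
Since $1/\sqrt n\le2\lambda/\sqrt m$ and $m\ge C$, we conclude that $\mathcal E\ge c\lambda\sigma$. $\square$
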